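\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,cite,algorithm}
\allowdisplaybreaks
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{ass}{Assumption}
\theoremstyle{definition}
\newtheorem{rem}{Remark}
\newtheorem{exm}{Example}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathscr{F}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\Reg}{\mathcal{R}}
\DeclareMathOperator{\col}{col}

\begin{document}
\title{A Short Analysis of Primal-Dual Push-Sum Learning for Online Stochastic Aggregative Games}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper revisits the main theorem of Du and Meng, which bounds in high probability the regrets and the constraint violation of a primal-dual push-sum algorithm for online stochastic aggregative games. A short proof is given, based on a weighted distance between multipliers that neither communication nor projection can increase. Both performance measures then follow from one pathwise inequality, and the only result quoted is the Azuma--Hoeffding inequality. The regret bound is recovered in a stronger form for all admissible stepsizes. The constraint violation bound, however, is false for some of them. We find the exact range in which it holds, proving it inside that range and giving a counterexample everywhere outside. Finally, all the rates originally announced are shown to be attained by the same algorithm once its stepsizes are retuned.
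\end{abstract}

\section{Introduction}
Aggregative games model competition in electricity markets, traffic systems and communication networks, where a player is affected by the others only through an aggregate of their decisions. Shared resources add coupled constraints and lead to generalized Nash equilibria. When the game does not change in time, equilibria can be computed by local exchanges of information \cite{koshal,belgioioso}.

In a changing environment, costs and constraints are disclosed after each decision, and an algorithm is judged by its regret \cite{zinkevich} and its accumulated constraint violation. For a single learner, regularized primal-dual methods make these $\mathcal{O}(T^{1/2})$ and $\mathcal{O}(T^{3/4})$ over $T$ rounds \cite{mahdavi,jenatton}. Over balanced networks, primal-dual methods were developed for cooperative problems in \cite{yi} and for games in \cite{lu,meng,liu}. Unbalanced networks can be handled by the push-sum protocol \cite{nedic15}, as was done for cooperative problems with coupled constraints in \cite{li,wang}.

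Du and Meng \cite{du} treated aggregative games with noisy gradients, time-varying coupled constraints and time-varying unbalanced networks. Their algorithm has primal stepsize $t^{-a_1}$, regularization parameter $t^{-a_2}$ and dual stepsize $t^{-a_3}$, where
\begin{equation}\label{range0}
0<2a_2<a_1<1,\qquad 0<a_3<1-2a_2.
\end{equation}
Their main result \cite[Theorem 1]{du} asserts that, with probability at least $1-\delta$, the regret of player $i$ and the constraint violation obey
\begin{align}
\Reg_i(T)&\le C\big(T^{\theta_1}+T^{a_1}\ln\tfrac1\delta\big),\label{old-i}\\
\Reg_g(T)&\le C\Big(T^{\theta_2}+T^{\frac{a_1+a_2+a_3}{2}}\sqrt{\ln\tfrac1\delta}\Big),\label{old-g}
\end{align}
with
\begin{align*}
\theta_1&:=\max\{a_1,\,1-a_3,\,1-a_1+2a_2,\,2a_2+a_3\},\\
\theta_2&:=\max\big\{1-\tfrac{a_2+a_3}{2},1-\tfrac{a_1+a_2}{2},\tfrac{1+a_1+a_2}{2},\tfrac{1-a_1+a_3}{2}\big\}.
\end{align*}
Their argument, the only one known to us, passes through six lemmas and imports push-sum estimates from \cite{nedic15,li}. Like that of \cite{wang}, it follows the average of the local multipliers. An average of projections is not a projection, so the projection residuals must be expanded and estimated term by term.

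We follow a weighted sum of the local squared distances instead, and these residuals never appear in the dual estimate. The contributions are the following.
\begin{itemize}
\item[i)] From two lemmas, both proved in full, we obtain regrets of order $T^{\max\{a_1,1-a_1,1-a_3\}}+\sqrt{T\ln(1/\delta)}$ and a constraint violation of order $T^{1-a_2/2}$. This proves \eqref{old-i} on the whole range \eqref{range0}, and \eqref{old-g} whenever $a_1+2a_2\ge1$.
\item[ii)] The rest of \cite[Theorem 1]{du} cannot be proved: \eqref{old-g} is false for every triple in \eqref{range0} with $a_1+2a_2<1$, because the order $T^{1-a_2/2}$ is attained by an explicit game.
\item[iii)] For every triple in \eqref{range0}, both \eqref{old-i} and \eqref{old-g} hold if the algorithm is run with the exponents $(\frac12+a_2,\frac12,\frac12)$.
\end{itemize}
The separate results of \cite{du} on time-invariant games are not considered here.

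Section \ref{sec2} recalls the model, Section \ref{sec3} states the results, Section \ref{sec4} works out two examples, and Section \ref{sec5} concludes. Proofs are collected in the Appendix.

\emph{Notations:} We write $[N]:=\{1,\dots,N\}$, $\|\cdot\|$ for the Euclidean norm and its induced matrix norm, and $\mathbf 1$ for the all-ones vector. Vector inequalities are entrywise. The projection $\Pi_X$ onto a closed convex set $X$ is nonexpansive, and $[\cdot]_+:=\Pi_{\R^m_+}$. For a stacked vector $v=\col\{v_i\}_{i\in[N]}$, put $\bar v:=\frac1N\sum_iv_i$ and $|v|:=\sum_i\|v_i\|$. An $N\times N$ matrix $A$ acts by $(Av)_i:=\sum_jA_{ij}v_j$. If $A$ is nonnegative with all column sums equal to $c$, the triangle inequality gives
\begin{equation}\label{l1}
|Av|\le c|v|.
\end{equation}
The letter $C$ denotes positive constants, which may change from line to line. They depend only on the problem data and the stepsize exponents, never on $t$, $T$, $\delta$ or the sample path.

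\section{PRELIMINARIES}\label{sec2}
The model in this section is that of \cite{du}.

\subsection{Graph Theory}
At time $t\ge0$, the $N$ players communicate through a nonnegative matrix $\W_t=[w_{ij,t}]$. The associated digraph has an edge from $j$ to $i$ when $w_{ij,t}>0$.

\begin{ass}\label{ass1}
There are $\underline w\in(0,1)$ and an integer $U\ge1$ such that, for every $t\ge0$:
\begin{itemize}
\item[i)] the diagonal entries and all other nonzero entries of $\W_t$ are at least $\underline w$;
\item[ii)] each column of $\W_t$ sums to one;
\item[iii)] the union of the digraphs at times $t,\dots,t+U-1$ is strongly connected.
\end{itemize}
\end{ass}

\subsection{Problem Formulation}
At time $t$, player $i$ selects $x_{i,t}\in X_i\subseteq\R^{d_i}$ and pays $f_{i,t}(x_{i,t},\sigma(x_t))$. Here $x_t:=\col\{x_{i,t}\}_{i\in[N]}$, and $f_{i,t}(x_i,y):=\E[F_{i,t}(x_i,y,\xi_i)]$ for a random vector $\xi_i$. The aggregate and the coupled constraint are
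\[
\sigma(x):=\frac1N\sum_{j=1}^N\psi_j(x_j),\qquad g_t(x):=\sum_{j=1}^Ng_{j,t}(x_j)\le\mathbf0,
\]
with $\psi_j:\R^{d_j}\to\R^n$ and $g_{j,t}:\R^{d_j}\to\R^m$. We write $(u,x_{-i})$ for $x$ with its $i$-th block replaced by $u$.

\begin{ass}\label{ass2}
There are $L,M,L_\sigma>0$ such that, for all $i$ and $t$:
\begin{itemize}
\item[i)] $X_i$ is nonempty, compact and convex, and $f_{i,t}$, $g_{i,t}$, $\psi_i$ are differentiable;
\item[ii)] the components of $g_{i,t}$ are convex on $X_i$, and so is $u\mapsto f_{i,t}(u,\sigma(u,x_{-i}))$ for each $x_{-i}$;
\item[iii)] on $X_i$, the map $\psi_i$ is $L_\sigma$-Lipschitz, $\|x_i\|\le L$, $\|g_{i,t}(x_i)\|\le L$ and $\|\nabla g_{i,t}(x_i)\|\le M$.
\end{itemize}
\end{ass}

The fixed decisions available to player $i$ in hindsight form the set
\[
K_i(T):=\{u\in X_i: g_t(u,x_{-i,t})\le\mathbf0\ \text{for all }t\in[T]\},
\]
which is assumed nonempty throughout, as in \cite{du}. The regret and the constraint violation are
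\begin{align*}
\Reg_i(T)&:=\max_{u\in K_i(T)}\sum_{t=1}^T\big[f_{i,t}(x_{i,t},\sigma(x_t))\\
&\hspace{7.5em}-f_{i,t}(u,\sigma(u,x_{-i,t}))\big],\\
\Reg_g(T)&:=\Big\|\Big[\sum_{t=1}^Tg_t(x_t)\Big]_+\Big\|.
\end{align*}
The gradient of $f_{i,t}(x_i,\sigma(x))$ with respect to $x_i$ is $p_{i,t}(x_i,\sigma(x))$, where
\[
p_{i,t}(x_i,y):=\nabla_1f_{i,t}(x_i,y)+\tfrac1N\nabla\psi_i(x_i)\nabla_2f_{i,t}(x_i,y)
\]
and $\nabla_k$ is the gradient in the $k$-th argument.

\begin{ass}\label{ass3}
For some $L_f>0$, every map $p_{i,t}(x_i,\cdot)$ with $x_i\in X_i$ is $L_f$-Lipschitz on $\R^n$.
\end{ass}

\subsection{High Probability Bound}
Player $i$ draws a sample $\xi_{i,t}$ and observes $q_{i,t}(x_i,y,\xi_{i,t})$, which is defined like $p_{i,t}$ with $F_{i,t}$ in place of $f_{i,t}$. Let $\F_t$ be the $\sigma$-algebra generated by all samples drawn before time $t$.

\begin{ass}\label{ass4}
There is $S>0$ such that, for all $i$, $t$ and all $\F_t$-measurable $x_i\in X_i$ and $y\in\R^n$:
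\begin{itemize}
\item[i)] $\E[q_{i,t}(x_i,y,\xi_{i,t})\mid\F_t]=p_{i,t}(x_i,y)$;
\item[ii)] $\|q_{i,t}(x_i,y,\xi_{i,t})\|\le S$.
\end{itemize}
\end{ass}

In particular, $\|p_{i,t}(x_i,y)\|\le S$. Slater's condition at each time and a sub-Gaussian noise condition are also imposed in \cite{du}. Our upper bounds use neither, and our counterexamples satisfy both.

The only probabilistic tool needed is the Azuma--Hoeffding inequality \cite{azuma}: if $Y_1,\dots,Y_T$ are martingale differences with values in $[-c,c]$ and $\delta\in(0,1)$, then with probability at least $1-\delta$,
\begin{equation}\label{azuma}
\Big|\sum_{t=1}^TY_t\Big|\le c\sqrt{2T\ln(2/\delta)}.
\end{equation}

\section{MAIN RESULTS}\label{sec3}
The method of \cite{du} is restated as Algorithm \ref{alg}. We take $\alpha_0=\beta_0=\gamma_0=1$ and $\alpha_t=t^{-a_1}$, $\beta_t=t^{-a_2}$, $\gamma_t=t^{-a_3}$ for $t\ge1$, where
\begin{equation}\label{range}
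0<a_2<a_1<1,\qquad 0<a_3\le1-a_2.
\end{equation}
This range contains \eqref{range0}. Set
\[
\rho:=\max\{a_1,\,1-a_1,\,1-a_3\}\in[\tfrac12,1).
\]

\begin{algorithm}[t]
\caption{Stochastic Primal-Dual Push-Sum \cite{du}}\label{alg}
\textbf{Initialization:} $z_{i,0}=1$, $x_{i,0}\in X_i$, $\mu_{i,0}=\mathbf0$, $\sigma_{i,0}=\psi_i(x_{i,0})$.

\textbf{Iteration:} At time $t\ge0$, player $i$ computes
\begin{align*}
z_{i,t+1}&=\textstyle\sum_jw_{ij,t}z_{j,t},\\
\hat\mu_{i,t}&=\textstyle\sum_jw_{ij,t}\mu_{j,t},\qquad\tilde\mu_{i,t}=\hat\mu_{i,t}/z_{i,t+1},\\
\hat\sigma_{i,t}&=\textstyle\sum_jw_{ij,t}\sigma_{j,t},\qquad\tilde\sigma_{i,t}=\hat\sigma_{i,t}/z_{i,t+1},\\
s_{i,t}&=q_{i,t}(x_{i,t},\tilde\sigma_{i,t},\xi_{i,t})+\nabla g_{i,t}(x_{i,t})\tilde\mu_{i,t},\\
x_{i,t+1}&=\Pi_{X_i}[x_{i,t}-\alpha_ts_{i,t}],\\
\mu_{i,t+1}&=[\hat\mu_{i,t}+\gamma_t(g_{i,t}(x_{i,t})-\beta_t\hat\mu_{i,t})]_+,\\
\sigma_{i,t+1}&=\hat\sigma_{i,t}+\psi_i(x_{i,t+1})-\psi_i(x_{i,t}).
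\end{align*}
\end{algorithm}

The first lemma says that the total disagreement of push-sum is at most a constant times its total input. No pointwise estimate will be needed.

\begin{lem}\label{lem1}
Under Assumption \ref{ass1}, $\sum_iz_{i,t}=N$ and $z_{i,t}\ge\eta:=\underline w^{NU}$. Moreover, any stacked vectors with $v_{t+1}=\W_tv_t+\varepsilon_t$ satisfy
\[
\sum_{t=0}^T\sum_{i=1}^N\Big\|\frac{(\W_tv_t)_i}{z_{i,t+1}}-\bar v_t\Big\|\le\frac{2NU}{\eta^2}\Big(|v_0|+\sum_{t=0}^{T-1}|\varepsilon_t|\Big).
\]
\end{lem}
\begin{proof}
See Appendix \ref{app1}.
\end{proof}

Now fix a player $i$ and abbreviate
\begin{gather*}
p_t:=p_{i,t}(x_{i,t},\sigma(x_t)),\qquad q_t:=q_{i,t}(x_{i,t},\tilde\sigma_{i,t},\xi_{i,t}),\\
\Delta_t:=p_{i,t}(x_{i,t},\tilde\sigma_{i,t})-q_t.
\end{gather*}
The second lemma is pathwise, so $u$ and $\lambda$ in it may be chosen after the run has been observed.

\begin{lem}\label{lem2}
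Under Assumptions \ref{ass1}--\ref{ass4} and \eqref{range}, almost surely, for all $T\ge1$, $u\in K_i(T)$ and $\lambda\in\R^m_+$,
\begin{multline}\label{key}
\sum_{t=1}^T\langle p_t-\Delta_t,x_{i,t}-u\rangle+\Big\langle\lambda,\sum_{t=1}^Tg_t(x_t)\Big\rangle\\
\le C\big(T^\rho+\|\lambda\|^2T^{1-a_2}\big).
\end{multline}
\end{lem}
\begin{proof}
See Appendix \ref{app2}.
\end{proof}

\begin{rem}
The proof of Lemma \ref{lem2} is built on the quantity $\sum_jz_{j,t}\|\mu_{j,t}/z_{j,t}-\lambda\|^2$, and its ingredients have precedents. The unweighted sum is used for doubly stochastic networks in \cite{yi,meng}. That push-sum ratios evolve by a row-stochastic matrix was observed in \cite{nedic16}, the $z_{j,t}$ were identified as the matching weights in \cite{lin}, and weighted norms of this kind appear in \cite{pushpull}. The primal estimate is that of \cite{zinkevich}. The free multiplier $\lambda$, and the use of the regularizer both to absorb squared multipliers and to telescope, come from \cite{mahdavi,jenatton}. Lemma \ref{lem1} is a summed form of the estimate in \cite[Lemma 1]{nedic15}, proved here by Doeblin's classical argument. What we add is that the weighted quantity is also compatible with the local projections, because $\R^m_+$ is a cone. The single-learner calculation therefore carries over to unbalanced networks.
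\end{rem}

Taking $\lambda=\mathbf0$ in \eqref{key} bounds the regret, and taking $\lambda$ of norm $T^{a_2/2}$ bounds the constraint violation.

\begin{thm}\label{thm}
Let Assumptions \ref{ass1}--\ref{ass4} and \eqref{range} hold, and let $T\ge1$, $i\in[N]$ and $\delta\in(0,1)$. Then Algorithm \ref{alg} satisfies
\begin{equation}\label{new-i}
\Reg_i(T)\le C\Big(T^\rho+\sqrt{T\ln\tfrac1\delta}\Big)
\end{equation}
with probability at least $1-\delta$, and
\begin{equation}\label{new-g}
\Reg_g(T)\le CT^{1-a_2/2}
\end{equation}
with probability one.
\end{thm}
\begin{proof}
See Appendix \ref{app3}.
\end{proof}

The exponent in \eqref{new-g} has the same form as in the upper bounds of \cite{jenatton,li}, and Example \ref{ex1} below shows that it cannot be lowered. This settles \cite[Theorem 1]{du} for every choice of exponents.

\begin{cor}\label{cor1}
Let $(a_1,a_2,a_3)$ satisfy \eqref{range0}.
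\begin{itemize}
\item[i)] Under Assumptions \ref{ass1}--\ref{ass4}, \eqref{old-i} holds with probability at least $1-\delta$. If $a_1+2a_2\ge1$, then \eqref{old-g} holds with probability one.
\item[ii)] If $a_1+2a_2<1$, then for every $N$ there is a noise-free game satisfying all hypotheses of \cite[Theorem 1]{du} in which, for any fixed $C$ and $\delta$, \eqref{old-g} fails for all large $T$.
\end{itemize}
\end{cor}
\begin{proof}
See Appendix \ref{app4}.
\end{proof}

The failure can be repaired by stronger regularization, which \eqref{range} allows and \eqref{range0} does not.

\begin{cor}\label{cor2}
Let Assumptions \ref{ass1}--\ref{ass4} hold, and run Algorithm \ref{alg} with exponents $(\frac12+\epsilon,\frac12,\frac12)$, where $0<\epsilon<\frac12$. Then, with probability at least $1-\delta$,
\[
\Reg_i(T)\le C\Big(T^{\frac12+\epsilon}+\sqrt{T\ln\tfrac1\delta}\Big),\quad\Reg_g(T)\le CT^{\frac34}.
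\]
For any triple in \eqref{range0}, the choice $\epsilon=a_2$ achieves the bounds \eqref{old-i} and \eqref{old-g} stated for that triple.
\end{cor}
\begin{proof}
See Appendix \ref{app5}.
\end{proof}

\begin{rem}
The error behind \eqref{old-g} occurs at the end of the proof of \cite[Lemma 6]{du}. There $\langle p_t,x_{i,t}-x_i^\star\rangle$ is discarded as nonnegative, where $x_i^\star$ is the maximizer in the definition of $\Reg_i(T)$. However, an infeasible decision can cost less than every feasible one, and in Example \ref{ex1} this term equals $-N$ in every round. Also, $x_i^\star$ depends on the whole run, so a concentration bound for a fixed comparator, such as \cite[Lemma 3]{du}, does not apply to it directly. Appendix \ref{app3} bounds the noise for all comparators at once.
\end{rem}

\section{Numerical Examples}\label{sec4}
The two examples below are solved exactly, so no simulation is required. Let $N$ be arbitrary, and take $w_{ij,t}=1/N$, $X_i=[-N,1]$, $\psi_i(x_i)=x_i$, $x_{i,0}=1$ and
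\[
F_{i,t}(x_i,y,\xi_i)=-c_tx_i,\qquad g_{i,t}(x_i)=b_tx_i,
\]
where $c_t\in[0,1]$ and $b_t\in(0,1]$. There is no noise, and Assumptions \ref{ass1}--\ref{ass4} hold. The decision $-N$ is strictly feasible whatever the other players do. Hence $K_i(T)\ne\emptyset$, and Slater's condition holds at every time.

By symmetry, $z_{i,t}=1$ and all players have the same decision $y_t$ and multiplier $\nu_t$. Starting from $y_0=1$ and $\nu_0=0$, Algorithm \ref{alg} reads
\begin{align*}
y_{t+1}&=\Pi_{[-N,1]}[y_t+\alpha_t(c_t-b_t\nu_t)],\\
\nu_{t+1}&=[(1-\gamma_t\beta_t)\nu_t+\gamma_tb_ty_t]_+.
\end{align*}

\begin{exm}\label{ex1}
Let $c_t=1$ and $b_t=\beta_t^{1/2}$. We claim that $y_t=1$ and $\nu_t\le\beta_t^{-1/2}$ for all $t$. This is true at $t=0$. If it is true at $t$, then $c_t-b_t\nu_t\ge0$, so $y_{t+1}=1$. Moreover, $\nu_{t+1}$ is a convex combination of $\nu_t$ and $\beta_t^{-1/2}$, so it is at most $\beta_{t+1}^{-1/2}$. The claim follows, and
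\begin{equation}\label{lower}
\Reg_g(T)=N\sum_{t=1}^Tt^{-a_2/2}\ge NT^{1-a_2/2}.
\end{equation}
\end{exm}

The Slater margin in Example \ref{ex1} shrinks with time, as \cite{du} permits. The next example shows that a fixed constraint with a fixed margin would not save \eqref{old-g} either.

\begin{exm}\label{ex2}
Let $b_t=1$ and $c_t=1-(\beta_t-\beta_{t+1})/\alpha_t$. Then $c_0=1$, and $c_t\in[0,1]$ for $t\ge1$ since $0\le\beta_t-\beta_{t+1}\le1/t\le\alpha_t$. The first step gives $(y_1,\nu_1)=(1,1)=(\beta_1,1)$, and step $t$ maps $(\beta_t,1)$ to $(\beta_{t+1},1)$. Therefore $\Reg_g(T)=N\sum_{t=1}^T\beta_t\ge NT^{1-a_2}$.
\end{exm}

For instance, the triple $(0.6,0.1,0.4)$ is among those selected in \cite[Corollary 1]{du}, and \eqref{old-g} predicts $\mathcal{O}(T^{0.85})$ for it. The violations in Examples \ref{ex1} and \ref{ex2} are at least $NT^{0.95}$ and $NT^{0.9}$, respectively.

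\section{CONCLUSION}\label{sec5}
The regret and constraint violation analysis of the stochastic primal-dual push-sum algorithm was reduced to one pathwise inequality. The regret bound of \cite{du} was proved in a stronger form. Its constraint violation bound was shown to hold exactly when $a_1+2a_2\ge1$, the worst-case order being $T^{1-a_2/2}$, and the announced rates were restored in all cases by retuning. Determining the exact order under a uniform Slater margin is left for future work.

\section*{Appendix}
\setcounter{subsection}{0}
\renewcommand{\thesubsection}{\Alph{subsection}}

\subsection{Proof of Lemma \ref{lem1}}\label{app1}
\begin{proof}
Let $B:=NU$ and $\Phi_t:=\W_{t+B-1}\cdots\W_t$. The set of nodes reached from a given node never shrinks, because of the self-loops, and it gains a node every $U$ steps until it equals $[N]$. Thus all entries of $\Phi_t$ are positive, hence at least $\underline w^B=\eta$. Column-stochasticity gives $\sum_iz_{i,t}=N$. So $z_{i,t}\ge N\eta$ for $t\ge B$, while $z_{i,t}\ge\underline w^t\ge\eta$ for $t<B$.

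Put $e_{i,t}:=v_{i,t}-z_{i,t}\bar v_t$. Then $\sum_ie_{i,t}=\mathbf0$ and $|e_0|\le2|v_0|$. Since
\[
e_{i,t+1}=(\W_te_t)_i+\varepsilon_{i,t}-z_{i,t+1}\bar\varepsilon_t,
\]
we also have $|e_{t+1}-\W_te_t|\le2|\varepsilon_t|$. The blocks of $e_t$ sum to zero, so \eqref{l1} gives
\[
|\Phi_te_t|=|(\Phi_t-\eta\mathbf1\mathbf1^\top)e_t|\le(1-\eta)|e_t|.
\]
Unrolling the recursion for at most $B$ steps and using \eqref{l1},
\[
|e_t|\le\begin{cases}
2|v_0|+2\sum_{k=0}^{t-1}|\varepsilon_k|,&t<B,\\
(1-\eta)|e_{t-B}|+2\sum_{k=t-B}^{t-1}|\varepsilon_k|,&t\ge B.
\end{cases}
\]
Sum over $0\le t\le T$. Each $\varepsilon_k$ occurs at most $B$ times, so
\[
\eta\sum_{t=0}^T|e_t|\le2B\Big(|v_0|+\sum_{t=0}^{T-1}|\varepsilon_t|\Big).
\]
Finally, $(\W_tv_t)_i/z_{i,t+1}-\bar v_t=(\W_te_t)_i/z_{i,t+1}$, and the norms of these $N$ vectors add up to at most $|e_t|/\eta$.
\end{proof}

\subsection{Proof of Lemma \ref{lem2}}\label{app2}
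\begin{proof}
Write $h_{j,t}:=g_{j,t}(x_{j,t})-\beta_t\hat\mu_{j,t}$ and
\begin{align*}
\Lambda_t&:=\sum_jz_{j,t+1}\|\tilde\mu_{j,t}\|^2,\\
D&:=\sum_{t=0}^T\big(\gamma_t+\alpha_t(1+\Lambda_t)\big).
\end{align*}
All multipliers are nonnegative, $\Lambda_0=0$ and $D\ge1$.

\emph{Step 1: Consensus.} By \eqref{l1}, $|\mu_{t+1}|\le(1-\gamma_t\beta_t)|\mu_t|+\gamma_tNL$. As $\beta_t$ is nonincreasing, induction gives $|\hat\mu_t|\le|\mu_t|\le NL/\beta_t$. Together with $z_{j,t}\ge\eta$ and $\|s_{j,t}\|\le S+M\|\tilde\mu_{j,t}\|$, this yields
\begin{gather*}
\|h_{j,t}\|\le C,\qquad\Lambda_t\le C/\beta_t^2,\\
\|s_{j,t}\|+\|s_{j,t}\|^2\le C(1+\Lambda_t).
\end{gather*}
Projections are nonexpansive, so $\|\mu_{j,t+1}-\hat\mu_{j,t}\|\le\gamma_t\|h_{j,t}\|$ and $\|\sigma_{j,t+1}-\hat\sigma_{j,t}\|\le L_\sigma\alpha_t\|s_{j,t}\|$. Averaging the update of $\sigma_{j,t}$ over $j$ shows by induction that $\bar\sigma_t=\sigma(x_t)$. Lemma \ref{lem1}, applied to $\mu_t$ and to $\sigma_t$, now gives
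\begin{equation}\label{cons}
\sum_{t=1}^T\sum_j\big(\|\tilde\mu_{j,t}-\bar\mu_t\|+\|\tilde\sigma_{j,t}-\sigma(x_t)\|\big)\le CD.
\end{equation}

\emph{Step 2: Primal update.} Let $r_t:=\|x_{i,t}-u\|^2\le4L^2$. Expanding $r_{t+1}\le\|x_{i,t}-u-\alpha_ts_{i,t}\|^2$ gives
\[
\langle s_{i,t},x_{i,t}-u\rangle\le\frac{r_t-r_{t+1}}{2\alpha_t}+\frac{\alpha_t}{2}\|s_{i,t}\|^2.
\]
By convexity and $g_t(u,x_{-i,t})\le\mathbf0$,
\[
\nabla g_{i,t}(x_{i,t})^\top(x_{i,t}-u)\ge g_{i,t}(x_{i,t})-g_{i,t}(u)\ge g_t(x_t).
\]
Since $1/\alpha_t$ is nondecreasing, summation by parts leads to
\begin{multline}\label{primal}
\sum_{t=1}^T\big(\langle q_t,x_{i,t}-u\rangle+\langle\tilde\mu_{i,t},g_t(x_t)\rangle\big)\\
\le2L^2T^{a_1}+CD.
\end{multline}

\emph{Step 3: Dual update.} Consider the weighted distances to $\lambda$ before and after communication,
\begin{align*}
V_t&:=\sum_jz_{j,t}\|\mu_{j,t}/z_{j,t}-\lambda\|^2,\\
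\hat V_t&:=\sum_jz_{j,t+1}\|\tilde\mu_{j,t}-\lambda\|^2.
\end{align*}
The vector $\tilde\mu_{j,t}$ is the convex combination of the $\mu_{k,t}/z_{k,t}$ with weights $w_{jk,t}z_{k,t}/z_{j,t+1}$. Convexity of the squared norm and $\sum_jw_{jk,t}=1$ therefore give $\hat V_t\le V_t$. Since $[\cdot]_+$ commutes with positive scaling,
\[
\mu_{j,t+1}/z_{j,t+1}=[\tilde\mu_{j,t}+\gamma_th_{j,t}/z_{j,t+1}]_+.
\]
This projection does not increase the distance to $\lambda$, so
\[
V_{t+1}\le\hat V_t+2\gamma_t\sum_j\langle\tilde\mu_{j,t}-\lambda,h_{j,t}\rangle+C\gamma_t^2.
\]
The identity $2\langle a-\lambda,a\rangle=\|a-\lambda\|^2+\|a\|^2-\|\lambda\|^2$ gives
\[
2\sum_j\langle\tilde\mu_{j,t}-\lambda,\hat\mu_{j,t}\rangle=\hat V_t+\Lambda_t-N\|\lambda\|^2.
\]
Substituting the definition of $h_{j,t}$ and dividing by $\gamma_t$, we get for $t\ge1$
\begin{align*}
&2\sum_j\langle\lambda-\tilde\mu_{j,t},g_{j,t}(x_{j,t})\rangle\\
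&\le(t^{a_3}-\beta_t)\hat V_t-t^{a_3}V_{t+1}+\beta_t(N\|\lambda\|^2-\Lambda_t)+C\gamma_t.
\end{align*}
As $a_2+a_3\le1$, we have $t^{a_3}-\beta_t\le t^{a_3}(1-1/t)\le(t-1)^{a_3}$. The first two terms on the right are thus at most $(t-1)^{a_3}V_t-t^{a_3}V_{t+1}$, which sums to $-T^{a_3}V_{T+1}\le0$. Hence
\begin{multline}\label{dual}
\sum_{t=1}^T\sum_j\langle\lambda-\tilde\mu_{j,t},g_{j,t}(x_{j,t})\rangle\\
\le CD+\frac12\sum_{t=1}^T\beta_t(N\|\lambda\|^2-\Lambda_t).
\end{multline}

\emph{Step 4: Addition.} On the left sides of \eqref{primal} and \eqref{dual}, replace every $\tilde\mu_{j,t}$ by $\bar\mu_t$, and $q_t$ by $p_t-\Delta_t$. By \eqref{cons} this costs at most $CD$, since $\|g_{j,t}(x_{j,t})\|\le L$, $\|x_{i,t}-u\|\le2L$ and
\[
\|p_t-\Delta_t-q_t\|\le L_f\|\tilde\sigma_{i,t}-\sigma(x_t)\|.
\]
Add the two inequalities, so that the terms $\langle\bar\mu_t,g_t(x_t)\rangle$ cancel. Because $\sum_{t=1}^Tt^{-a}\le T^{1-a}/(1-a)$ for $0<a<1$, the left side of \eqref{key} is at most
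\[
C\big(T^\rho+\|\lambda\|^2T^{1-a_2}\big)+\sum_{t=1}^T\big(C\alpha_t-\tfrac12\beta_t\big)\Lambda_t.
\]
Since $a_1>a_2$, the summands are nonpositive beyond a fixed index. The earlier ones add up to at most a constant, because $\Lambda_t\le C/\beta_t^2$. This proves \eqref{key}.
\end{proof}

\subsection{Proof of Theorem \ref{thm}}\label{app3}
\begin{proof}
Convexity gives $\Reg_i(T)\le\max_{u\in K_i(T)}\sum_{t=1}^T\langle p_t,x_{i,t}-u\rangle$. Thus \eqref{key} with $\lambda=\mathbf0$ implies
\[
\Reg_i(T)\le CT^\rho+\sum_{t=1}^T\langle\Delta_t,x_{i,t}\rangle+L\Big\|\sum_{t=1}^T\Delta_t\Big\|.
\]
Both $x_{i,t}$ and $\tilde\sigma_{i,t}$ are $\F_t$-measurable. By Assumption \ref{ass4}, $\langle\Delta_t,x_{i,t}\rangle$ and the $d_i$ coordinates of $\Delta_t$ are martingale differences, bounded by $2SL$ and $2S$ respectively. Apply \eqref{azuma} to each, with $\delta/(d_i+1)$ in place of $\delta$. With probability at least $1-\delta$, the last two terms above total at most $C\sqrt{T\ln(2(d_i+1)/\delta)}$. Since $\rho\ge\frac12$, \eqref{new-i} follows.

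For \eqref{new-g}, we may suppose $\Reg_g(T)>0$. Take any $u\in K_i(T)$ and
\[
\lambda=\frac{T^{a_2/2}}{\Reg_g(T)}\Big[\sum_{t=1}^Tg_t(x_t)\Big]_+.
\]
The first sum in \eqref{key} is at least $-6SLT$. Therefore $T^{a_2/2}\Reg_g(T)\le6SLT+C(T^\rho+T)\le CT$.
\end{proof}

\subsection{Proof of Corollary \ref{cor1}}\label{app4}
\begin{proof}
We have $1-a_1\le\rho\le\theta_1$ and
\begin{equation}\label{amgm}
\sqrt{T\ln(1/\delta)}\le T^{1-a_1}+T^{a_1}\ln(1/\delta),
\end{equation}
so \eqref{new-i} implies \eqref{old-i}. The condition $a_1+2a_2\ge1$ is equivalent to $1-\frac{a_2}{2}\le\frac{1+a_1+a_2}{2}$, and under it \eqref{new-g} implies \eqref{old-g}.

If $a_1+2a_2<1$, then $\frac{a_1+a_2+a_3}{2}<\frac{1+a_1+a_2}{2}<1-\frac{a_2}{2}$. By \eqref{range0}, the other three entries of $\theta_2$ are also less than $1-\frac{a_2}{2}$. Hence \eqref{lower} contradicts \eqref{old-g} for all large $T$.
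\end{proof}

\subsection{Proof of Corollary \ref{cor2}}\label{app5}
\begin{proof}
The exponents $(\frac12+\epsilon,\frac12,\frac12)$ satisfy \eqref{range} with $\rho=\frac12+\epsilon$, so Theorem \ref{thm} gives the two bounds. For a triple in \eqref{range0} we have $a_2<\frac12$. Averaging the first and third entries of $\theta_1$ gives $\theta_1\ge\frac12+a_2$, and averaging the second and third entries of $\theta_2$ gives $\theta_2\ge\frac34$. The last assertion now follows from \eqref{amgm}.
\end{proof}

\end{document}
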